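# Exact Head and Tail Errors and the Optimal Shared Depth in Bayesian Branched Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-branch model for long-tailed recognition must fix how many layers the frequent and rare classes share and how their losses are weighted. We determine the exact leading Kullback–Leibler (K-L) generalization error of each task for Bayesian prediction with a deep linear network that branches along an arbitrary tree. The widths are fixed, the targets are fixed, nonzero and realizable, and the prior is continuous and compactly supported, with positive density at a minimal realization. When the sample sizes have different orders and their imbalance is subexponential, the error coefficients form a vertex of an explicit polymatroid. They depend on the sample sizes only through their ranking. For a head and a tail task, with hidden layers wide enough for both, sharing never helps the head and harms it beyond an explicit depth, and at most two pairs of errors are Pareto optimal. For equal widths, the best positive shared depth for the total coefficient has a closed form up to rounding. When no rounding occurs, that depth is best for head and tail at once. Finally, in two regimes that weight the tail heavily, its error coefficient is never lower than without weights and can be strictly higher.

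## 1 Introduction

In long-tailed data, a few classes supply most of the examples. Two common responses are to re-weight the classes [9] and to give class groups separate branches on a shared encoder [12]. Chu et al. [1] asked how the shared depth and the task weights determine the expected K-L generalization error. They proposed a proxy for the sum of the head and tail errors. It assumes block-diagonal, invertible Fisher matrices and task-optimal encoders within $O(N^{-1/2})$ of each other.

These assumptions exclude even deep linear networks. A change of basis in a hidden layer leaves the network function unchanged, so the Fisher matrix is singular and the error is not a parameter count. Singular learning theory [8] gives the correct coefficient for a single sample. However, it gives one number for the whole model, whereas a head–tail trade-off concerns separate errors that decay at different rates.

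We compute these separate errors for Bayesian linear networks of any depth, widths and branching pattern, under the assumptions of Section 4. Each set $S$ of tasks receives an integer $f(S)$, the minimum of an explicit quadratic function of the layer ranks.

- **Task-wise errors.** If $N_1\gg N_2\gg\cdots$, the error of task $t$ is asymptotic to
$$\frac{f(\{1,\dots,t\})-f(\{1,\dots,t-1\})}{2N_t}.$$
The function $f$ is submodular. The same coefficients govern a single-label softmax model with long-tailed class priors and a reference class (Theorem 1).
- **Shared depth.** For two branches we find the exact depth at which sharing starts to harm the head (Theorem 2). For equal widths, the optimal ratio of shared to private layers is, up to rounding, the spare width divided by a rank mismatch between the tasks (Theorem 3).
- **Task weights.** We compute the tail error when the head is weighted far below the tail and, for wide networks, when the tail is strongly up-weighted. Neither improves on the unweighted posterior (Theorem 4).

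## 2 Related Work

### 2.1 Long-tailed and multi-task learning

Class-balanced losses [9], decoupled training [10] and logit adjustment [11] change the effective weight of the rare classes. Chu et al. [1] also tune the shared depth, and they observe that few-shot accuracy rises with the weight of the head task. Transfer in linear networks has been analyzed through training dynamics [13] and for a single shared linear layer [14, 15].

### 2.2 Learning coefficients of linear networks

Aoyagi and Watanabe [2] computed the learning coefficient for one hidden layer, and Aoyagi [3] did so for chains of any depth. Pepin Lehalleur and Rimányi [4] identified it with half a codimension and expressed it as a quadratic integer program. Treisman [5] gave proofs by arc counting at depths two and three. A recursion over intermediate ranks appeared earlier in the work of Yang and Belfiore on relay channels [6]. Hayashi and Sawada [7] treated a multi-task network with one hidden layer and one common sample, which reduces to [2].

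### 2.3 Position of this work

The results in [2–7] concern an unbranched network at a single scale. To our knowledge, the task-wise coefficients, their polymatroid structure and the resulting depth rules are new. We borrow the alternation of blow-ups and elimination from [2, 3], Gaussian integration by parts in the limiting posterior from [8], and the lattice argument from Topkis [17]. The main new step is a change of variables that makes all task errors monomial at once, along nested sets of tasks. This nesting allows each sample size to grow at its own rate.

## 3 Preliminaries

### 3.1 K-L generalization error

For a true law $Q$ and a predictive law $\hat P$, the generalization error is $\mathbb E\,D(Q\|\hat P)$, averaged over the training data. We write $\langle\cdot\rangle$ for a posterior mean and $a\cdot b$ for the Euclidean or Frobenius inner product. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the sample sizes, and $\epsilon>0$ denotes a small constant of this kind.

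### 3.2 Submodular functions

A set function $f$ is submodular if $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$. Suppose also that $f(\emptyset)=0$. Order the ground set, and let $c_t$ be the increment of $f$ when $t$ is added in that order. Then [16]
$$c(S):=\sum_{t\in S}c_t\le f(S)\quad\text{for all }S,\text{ with equality on initial segments.}\tag{1}$$
For increasing $f$, these *greedy vectors* are the vertices of the base polytope of the polymatroid defined by $f$.

## 4 Problem formulation

**Branched network.** Fix a rooted tree. The root $o$ is the input, the leaves form the task set $\mathcal T$, and the other nodes are hidden layers. Node $v$ has width $d_v$ and parent $p=p(v)$, and $d=d_o$. The parameters are matrices $W_v\in\mathbb R^{d_v\times d_p}$. Put $M_o=I$ and $M_v=W_vM_p$. On input $y$, task $t$ has logits $M_ty$.

Let $M_t^*$ be the true matrices. For $S\subseteq\mathcal T$ and $v\ne o$, let $V_v(S)$ be the sum of the row spaces of the $M_t^*$ with $t\in S$ at or below $v$. Write $\rho_v(S)=\dim V_v(S)$, $\rho_v=\rho_v(\mathcal T)$ and $\rho_o=d$.

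For hidden $v$, let the rows of $R_v(S)$ be a basis of $V_v(S)$. Put $R_o(S)=I$, and $R_t(S)=M_t^*$ for $t\in S$. Define $B_v(S)$ by $R_v(S)=B_v(S)R_p(S)$. A *minimal realization* is a network in which each $W_v$ has $B_v(\mathcal T)$ in its upper left corner and zeros elsewhere.

**Data.** Inputs have fixed laws with bounded support and positive definite second moments. We consider two models.

*Model I (separate samples).* Task $t$ has $N_t$ independent pairs $(y,z_t)$, independent of the other tasks. Given $y$, the coordinates of $z_t\in\{0,1\}^{d_t}$ are independent Bernoulli variables with logits $M_t^*y$. In the posterior, the likelihood of task $t$ is raised to a power $w_t>0$. The effective sample size is $n_t=w_tN_t$.

*Model II (single label).* There are $N$ independent examples. Class $k$ of group $t$ has probability proportional to $\pi_t\exp((M_t^*y)_k)$, and a reference class has probability proportional to $1$. The factors $\pi_t\in(0,1]$ are known and may depend on $N$. The vector $z_t$ is the part of the one-hot label belonging to group $t$. We use the ordinary posterior and set $N_t=N$, $w_t=1$ and $n_t=N\pi_t$.

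In both models $\mathcal R_t=\mathbb E\,D(Q_t\|\hat P_t)$, where $Q_t$ and $\hat P_t$ are the true and posterior predictive laws of $(y,z_t)$, with the same input marginal.

**Assumptions.** The following hold throughout, and limits are taken along sequences of sample sizes.

- **(A1)** The network and the $M_t^*\ne0$ are fixed, and $\rho_v\le d_v$ for all $v$. The last condition is equivalent to realizability.
- **(A2)** The prior density is continuous, compactly supported and positive at some minimal realization.
- **(A3)** All $N_t$ and $n_t$ tend to infinity, and $\log\max_tN_t=o(\min_tn_t)$.

**Rank cost.** A *profile* $r$ has $r_o=d$ and assigns to each hidden node an integer with $\rho_v\le r_v\le\min(d_v,r_p)$. Define
$$q(S,r)=\sum_{v\text{ hidden}}(r_{p(v)}-r_v)\big(d_v-r_v+\rho_v(S)\big)+\sum_{t\in S}d_t\,r_{p(t)},\qquad f(S)=\min_rq(S,r).\tag{2}$$
The constraint $r_v\ge\rho_v$ involves all tasks, including those outside $S$. Dynamic programming evaluates $f(S)$ with $O(d^2)$ operations per node.

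**Lemma 1 (Lattice property).** For all sets $S,S'$ and profiles $r,r'$,
$$q(S\cup S',\min(r,r'))+q(S\cap S',\max(r,r'))\le q(S,r)+q(S',r').\tag{3}$$
The function $f$ is submodular, integer valued and strictly increasing, with $f(\emptyset)=0$.

## 5 Main Result

**Task-wise errors.** A partition $G_1,\dots,G_J$ of $\mathcal T$ is a partition into *tiers* if $n_t\asymp n_{t'}$ within each tier, and $n_t/n_{t'}\to\infty$ whenever $t$ is in an earlier tier than $t'$. Put $T_j=G_1\cup\dots\cup G_j$ and $T_0=\emptyset$.

**Theorem 1 (Exact task-wise errors).** In Model I, suppose that the weights are bounded and that $w_t=1$ on the tier $G_j$. Then
$$\sum_{t\in G_j}N_t\mathcal R_t\longrightarrow\frac{f(T_j)-f(T_{j-1})}{2}.\tag{4}$$
The same holds in Model II when every tier consists of one task.

Every sequence of sample sizes has a subsequence that splits into tiers. Summing (4) therefore gives a conservation law.

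**Corollary 1.** In Model I with unit weights, $\sum_tN_t\mathcal R_t\to f(\mathcal T)/2$ for every sequence satisfying (A3).

**Shared depth.** Consider a head task $A$ and a tail task $B$, with unit weights and $n_A/n_B\to\infty$. Each task passes through $L$ layers, of which the first $C\in\{0,\dots,L-1\}$ are shared. Let $\rho$ be the dimension of the sum of the two true row spaces. Both tasks have hidden widths $d_1,\dots,d_{L-1}\ge\rho$. By Theorem 1, their error coefficients are
$$\lambda_A(C)=\tfrac12f(\{A\}),\qquad\lambda_B(C)=\tfrac12\big(f(\{A,B\})-f(\{A\})\big).$$
Let $\Phi$ be the cost (2) of the network containing only the head task. Let $C_0$ be the largest $C$ such that some minimizer of $\Phi$ has $r_C\ge\rho$.

**Theorem 2 (Head–tail trade-off).** We have $\lambda_A(C)=\lambda_A(0)$ for $C\le C_0$, and $\lambda_A(C)>\lambda_A(0)$ for $C>C_0$. On $C>C_0$, both $\lambda_A$ and $\lambda_B$ are nondecreasing. Hence at most two pairs $(\lambda_A,\lambda_B)$ are Pareto optimal: the best pair with $C\le C_0$, and the pair at $C_0+1$.

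The head can thus be harmed even though the network represents both tasks exactly. The tail keeps directions alive in the encoder that the posterior would otherwise shrink.

For a general tree, a *fork* is a hidden node $v$ with $k_v\ge2$ children. Put $\kappa_v=\sum_{v'}\rho_{v'}-\rho_v$, summed over the children of $v$. Cutting the tree at the root and at the forks leaves *segments*. A segment $e$ has $\ell_e$ edges, and $\Delta_e$ is the decrease of $\rho_v$ from its top to its bottom. Let $\psi(\Delta,\ell)$ be the least sum of squares of $\ell$ nonnegative integers with sum $\Delta$. Then
$$\psi(\Delta,\ell)=\frac{\Delta^2}{\ell}+\frac{i(\ell-i)}{\ell},\qquad i=\Delta\bmod\ell.$$

**Theorem 3 (Optimal shared depth).** Suppose that all widths, including input and outputs, equal $m$.

(a) For every tree, $2f(\mathcal T)=K+\sum_e\psi(\Delta_e,\ell_e)$, where
$$K=\sum_t\big(2m^2-(m-\rho_t)^2\big)-\sum_{v\text{ fork}}\big((k_v-1)(m-\rho_v)^2+2\kappa_v(m-\rho_v)\big)$$
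does not depend on the segment lengths.

(b) Let two or more tasks of joint rank $\rho<m$ share exactly the first $C$ of their $L$ layers, where $1\le C<L$. Put $\Delta=\big(\sum_t(\rho-\rho_t)^2\big)^{1/2}$. Up to a rounding term in $[0,|\mathcal T|L/4]$, the quantity $2f(\mathcal T)-K$ equals
$$\Psi(C)=\frac{(m-\rho)^2}{C}+\frac{\Delta^2}{L-C}.$$
If $\Delta=0$, then $\Psi$ is decreasing. Otherwise its minimizer on $(0,L)$ is
$$C^\star=L\,\frac{m-\rho}{m-\rho+\Delta}.\tag{5}$$

(c) For a head and a tail task, suppose that $C^\star<L$ is an integer dividing $m-\rho$, and that $L-C^\star$ divides $\rho-\rho_A$ and $\rho-\rho_B$. Then $C^\star$ minimizes both $\lambda_A$ and $\lambda_B$ over $1\le C<L$.

**Task weights.** The next result compares the unweighted posterior with two ways of favoring the tail.

**Theorem 4 (Re-weighting).** Consider Model I with two tasks and $N_A/N_B\to\infty$.

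(a) If $w_B=1$, $w_A\le1$ and $n_A/n_B\to\infty$, then $2N_B\mathcal R_B\to f(\{A,B\})-f(\{A\})$.

(b) If $w_B=1$ and $n_A/n_B\to0$, then $2N_B\mathcal R_B\to f(\{B\})$.

(c) Suppose that all hidden widths are at least $d$, and that the prior is positive at the realization whose hidden and last layers are zero-padded copies of $I_d$ and $M_t^*$, respectively. If $w_A=1$ and $w_B/\log\max(n_A,n_B)\to\infty$, then $2N_B\mathcal R_B\to d\,d_B$.

The three limits are in nondecreasing order.

Part (c) includes the inverse-frequency weight $w_B=N_A/N_B$ whenever $N_A/N_B\gg\log N_A$.

**Example.** Take $L=6$, $m=36$, $\rho_A=10$, $\rho_B=8$ and $\rho=16$. Then $C^\star=C_0=4$.

| $C$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $2\lambda_A$ | 1015 | 1015 | 1015 | 1015 | **1015** | 1016 |
| $2\lambda_B$ | 970 | 818 | 720 | 691 | **682** | 696 |

At $C=4$, the three limits of Theorem 4 are $682$, $970$ and $1296$.

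**Design guideline.** For equal widths, (5) makes the ratio of shared to private layers $(m-\rho):\Delta$. The resulting value should be compared with $C=0$, which Theorem 3(a) also covers. The tail benefits from keeping the head's effective sample size far above its own. This agrees in direction with the weight ablation in [1], although our theorems do not cover the nonlinear networks used there.

## 6 Proofs

### 6.1 Proof of Lemma 1

Profiles are closed under coordinatewise minima and maxima. The cost has three properties.

(i) For fixed $r$, it is submodular in $S$, because each $\rho_v(S)$ is submodular and $r_p\ge r_v$.

(ii) For fixed $S$, it is submodular in $r$, because its only mixed terms are $-r_pr_v$.

(iii) For $S\subseteq S'$, the difference $q(S',r)-q(S,r)$ is nondecreasing in $r$.

To see (iii), note that the part of $q$ depending on $S$ is affine in $r$. For hidden $v$, the coefficient of $r_v$ is
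$$\Big(\sum_{p(v')=v}\rho_{v'}(S)-\rho_v(S)\Big)+\sum_{t\in S,\ p(t)=v}(d_t-\rho_t).$$
The bracket is the dimension of the kernel of the addition map $\bigoplus_{v'}V_{v'}(S)\to V_v(S)$. Both terms are therefore nondecreasing in $S$.

Put $r^-=\min(r,r')$, $r^+=\max(r,r')$ and $S_0=S\cap S'$. By (i) and (iii),
$$q(S\cup S',r^-)-q(S,r^-)\le q(S',r^-)-q(S_0,r^-)\le q(S',r')-q(S_0,r').$$
By (iii) and (ii),
$$q(S,r^-)-q(S,r)\le q(S_0,r^-)-q(S_0,r)\le q(S_0,r')-q(S_0,r^+).$$
Adding gives (3), and minimizing over $r,r'$ shows that $f$ is submodular. Adding a task $t$ raises $q$ by at least $d_tr_{p(t)}\ge1$. The profile $r_v=\min(d_v,r_p)$ gives $f(\emptyset)=0$. ∎

### 6.2 A simultaneous monomial form

A *state* is a pair $(S,r)$. Write $(S,r)\preceq(S',r')$ if $S\supseteq S'$ and $r\le r'$. A *path* starts at the least state $(\mathcal T,(\rho_v))$. Each step removes one task or raises one $r_v$ by one. The path stops when no task remains, and we omit this last state.

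Every chain of states with nonempty sets lies on a path. Indeed, to pass from $r$ to $r'\ge r$, repeatedly raise $r_v$ at a node nearest the root with $r_v<r'_v$.

Let $(S_i,r^i)_{i\le k}$ be a path, and put $q_i=q(S_i,r^i)$. A *monomial measure* with this path is the image of
$$b(u,\omega)\prod_{i\le k}u_i^{q_i-1}\,du\,d\omega\ \text{ on }\{u>0\}\qquad\text{under}\qquad E_t=a_t(u,\omega)\prod_{i:\,t\in S_i}u_i.\tag{6}$$
Here $b\ge0$ is continuous with compact support in an open subset of a Euclidean space. The matrices $a_t$ are continuous and nowhere zero on that open set.

**Proposition 1.** Let $\nu$ be the prior law of $E=(M_t-M_t^*)_{t\in\mathcal T}$.

(a) The measure $\nu$ is a finite sum of monomial measures, plus a finite measure whose support avoids $0$.

(b) Every path has a monomial measure that is at most $\nu$ and whose density $b$ is positive at a point with $u=0$.

*Proof.* **Residual networks.** Fix a state $(S,r)$ and write $B_v=B_v(S)$. To each hidden node and each leaf in $S$ we attach a matrix $F_v$, with upper rows $F_v^1$ and lower rows $F_v^2$. A hidden node has $d_v-r_v$ upper and $\rho_v(S)$ lower rows. A leaf has no upper rows and $d_t$ lower rows, and in this proof we set $r_t=0$. Starting from an $F_o$ with no columns, define
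$$F_v=\left[\,X_v,\ \ Y_vF_p^1+\binom{0}{B_v}F_p^2\,\right].\tag{7}$$
The matrices $X_v$ and $Y_v$ are free variables with $r_p-r_v$ and $d_p-r_p$ columns. Thus $X=(X_v)$ has exactly $q(S,r)$ entries, and every $F_v$ is linear in $X$.

A *piece at $(S,r)$* is a measure of the form (6), built on the states visited before $(S,r)$, with two changes. The coordinates $\omega$ include $X$ and $Y$. For $t\in S$, the condition $a_t\ne0$ is replaced by $a_t=F_t\Gamma_t$, with $\Gamma_t$ continuous and invertible. A piece with $S=\emptyset$ is a monomial measure.

**Initial pieces.** Fix a parameter $W^*$ with $E=0$. The row space of $M_v(W^*)$ contains $V_v(\mathcal T)$. After a constant change of basis in each hidden layer, its first $\rho_v$ rows are therefore $R_v=R_v(\mathcal T)$.

Working down from the root, we construct coordinates $X_v,Y_v$ near $W^*$ and invertible matrices $\Gamma_v$ such that, for hidden $v$,
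$$\binom{M_v}{-R_v}\Gamma_v=\begin{pmatrix}I&0\\P_v^1&F_v^1\\P_v^2&F_v^2\end{pmatrix}.\tag{8}$$
All blocks depend smoothly on the weights between the root and $v$. At $W^*$ we necessarily have $P_v^2=-I$. At the root, (8) holds with $\Gamma_o=I$.

Assume (8) at the parent $p$, and split $W_v=[W',W'']$ after $\rho_p$ columns. For a leaf,
$$E_t\Gamma_p=\big[\,W'+W''P_p^1+B_tP_p^2,\ \ W''F_p^1+B_tF_p^2\,\big].$$
Take the first block as $X_t$ and put $Y_t=W''$.

For hidden $v$, the matrix $B_v$ has full row rank. So near $W^*$ there is a smooth invertible $O$ with $B_vP_p^2O=[-I,0]$. Put $Z=(W'+W''P_p^1)O$. Then
$$\binom{M_v}{-R_v}\Gamma_p\,\mathrm{diag}(O,I)=\begin{pmatrix}Z_{11}&Z_{12}&W_1''F_p^1\\Z_{21}&Z_{22}&W_2''F_p^1\\-I&0&B_vF_p^2\end{pmatrix}.$$
At $W^*$ the first block row is minus the third, so $Z_{11}=I$ and $Z_{12}=0$ there. Clearing the first block row by column operations gives (8) and (7), with
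$$[X_v,Y_v]=\begin{pmatrix}-Z_{21}Z_{11}^{-1}&I\\Z_{11}^{-1}&0\end{pmatrix}\begin{pmatrix}Z_{12}&W_1''\\Z_{22}&W_2''\end{pmatrix}.$$
For fixed earlier weights, $W_v\mapsto(Z_{11},Z_{21},X_v,Y_v)$ is a local diffeomorphism. The whole change of variables is triangular, so it is one too.

The set $\{E=0\}$ meets the prior's support in a compact set. A partition of unity therefore writes $\nu$ as a finite sum of pieces at the least state, plus a measure supported away from $0$.

**Scaling.** Consider a piece at $(S,r)$ with $S\neq\emptyset$. Choose a continuous radial function $\chi\ge0$, supported in an annulus and positive on the unit sphere, with $\int_0^\infty\chi(X/u)\,du/u=1$ for $X\neq0$. Then
$$\int g(X)\,dX=\int_0^\infty\!\!\int g(uX)\,\chi(X)\,u^{q(S,r)-1}\,dX\,du.$$
By linearity, this substitution extracts a factor $u$ from each $E_t$ with $t\in S$. The new density is continuous and compactly supported, and now $X\ne0$.

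At every point, either some $X_v$ has a nonzero upper entry or some leaf has $F_t\ne0$. To see this, suppose that all upper entries of $X$ vanish. By (7), $F_v^1=0$ and $F_v^2=[X_v^2,B_vF_p^2]$ for all $v$, so some $F_v^2$ is nonzero. At a hidden node, the stacked matrices $B_{v'}$ of its children are injective, because the spaces $V_{v'}(S)$ span $V_v(S)$. A nonzero $F_v^2$ thus produces a nonzero $F_{v'}^2$ at some child, and eventually at a leaf.

After a further partition of unity, one of the next two moves applies on each part.

**Removing a task.** Suppose that $F_t\ne0$, so that $a_t\ne0$. Put $S'=S\setminus\{t\}$. For the remaining nodes write $R_v(S')=\Pi_vR_v(S)$, with $\Pi_v=I$ at leaves. Each $\Pi_v$ has full row rank, and $B_v(S')\Pi_p=\Pi_vB_v(S)$. Multiplying the lower rows of $X_v,Y_v,F_v$ by $\Pi_v$ therefore gives (7) for $(S',r)$. The new $X,Y$ are surjective linear functions of the old ones, so they extend to a coordinate system. We obtain a piece at $(S',r)$.

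**Raising a rank.** Suppose that a column $x$ of $X_v$ has a nonzero upper entry. Gaussian elimination with this pivot gives an invertible matrix
$$H=H(x)=\begin{pmatrix}H_1&0\\H_2&I\end{pmatrix},\qquad Hx=e_1.$$
Multiplication by $H$ fixes the term $\binom0{B_v}F_p^2$ in (7). Column operations then give $HF_v\Gamma=\mathrm{diag}(1,F'_v)$, where $F'_v$ has the form (7). Its variables are $HX_v$ without the first row and pivot column, and $HY_v$ without the first row.

For each child $v'$, put
$$\Big(Y_{v'}-\binom0{B_{v'}}H_2\Big)H_1^{-1}=[\,\eta_{v'},\,Y'_{v'}\,],\qquad X'_{v'}=[\,X_{v'},\,\eta_{v'}\,],$$
where $\eta_{v'}$ is one column. With these variables, (7) gives $F'_{v'}=F_{v'}\,\mathrm{diag}(I,\Gamma)$. Further descendants keep their variables, and their matrices are also multiplied on the right by $\mathrm{diag}(I,\Gamma)$.

For fixed $x$, all these substitutions are invertible and affine. Keeping $x$ and the deleted rows among the other coordinates, we obtain a piece at the state with $r_v$ raised by one. This is a profile, since the existence of the pivot forces $r_v<\min(d_v,r_p)$.

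Each round of scaling and moving advances one step along a path. The process therefore ends, which proves (a).

For (b), start near the minimal realization in (A2), and mark that point. There $X=Y=0$ and the density is positive. After each scaling, mark the point over the previous mark where $u=0$ and $X$ has a single nonzero entry, equal to $1$. Place this entry in $X_t$ if the path next removes $t$, and in an upper row of $X_v$ if it next raises $r_v$. Multiply the density by a cutoff equal to $1$ at the mark, and apply the corresponding move. The new $X$ and $Y$ again vanish at the mark, and the density there remains positive. ∎

### 6.3 The prior at several scales

Choose one task $t_j$ in each tier. Put $s_j=\frac12\log n_{t_j}$, $s_{J+1}=0$ and $\gamma_j=s_j-s_{j+1}$, so that every $\gamma_j\to\infty$. For $t\in G_j$, write $s(t)=s_j$ and $h_t=e^{s(t)}E_t$. Let $\nu_s$ be the prior law of $h=(h_t)$.

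**Proposition 2.** Every subsequence has a further subsequence along which there are numbers $Z_s>0$ and a nonzero measure $\mu$ with
$$Z_s^{-1}\int g\,d\nu_s\to\int g\,d\mu\in\mathbb R$$
for every continuous $g$ satisfying $|g(h)|\lesssim e^{-\epsilon|h|^2}$ for some $\epsilon>0$. Multiplying the arguments $(h_t)_{t\in G_j}$ of $g$ by $\alpha>0$ multiplies $\int g\,d\mu$ by $\alpha^{-(f(T_j)-f(T_{j-1}))}$.

*Proof.* **Normalization.** Call a state *critical* if $S=T_j$ for some $j\ge1$ and $q(S,r)=f(S)$. For a path, let $m_j$ count its critical states with set $T_j$. Call the path *complete* if all $m_j\ge1$.

By (3), the meet and join of two critical states are critical. Suppose that a chain of critical states misses the set $T_j$, and let $\sigma$ be a critical state with that set. Let $\sigma^-$ be the last member of the chain with a larger set, and $\sigma^+$ the first with a smaller set. Then $(\sigma\vee\sigma^-)\wedge\sigma^+$, with absent terms omitted, is critical, has set $T_j$ and extends the chain. Hence the counts $m_j$ of any path are bounded by those of a single complete path. Define
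$$Z_s=e^{-\sum_jf(T_j)\gamma_j}\max_{\text{complete paths}}\ \prod_j\gamma_j^{m_j-1}.$$
Pass to a subsequence on which the maximizing path is fixed and the ratio of each product to the maximum converges.

The part of $\nu$ supported away from $0$ contributes $O(\exp(-\epsilon e^{2s_J}))$. Since eventually $Z_s\ge e^{-f(\mathcal T)s_1}$, this is $o(Z_s)$ by (A3).

**Domination.** Fix a monomial measure. Rescale its coordinates so that $u_i\le1$ on the support, and put $x_i=-\log u_i\ge0$. Let $I_j=\{i:S_i=T_j\}$ for $j\ge1$, and let $I_0$ contain the other indices. Let $x'$ collect the $x_i$ of all noncritical states. Define
$$\zeta_j=\sum_{i\in I_j}x_i-\gamma_j,\qquad\theta_t=\sum_{i:\,t\in S_i}x_i-s(t)=\sum_{j:\,t\in T_j}\zeta_j+\sum_{i\in I_0:\,t\in S_i}x_i.$$
Then $h_t=e^{-\theta_t}a_t$. The integral of $g$ equals $e^{-\sum_jf(T_j)\gamma_j}\int g(h)\,e^{-\Lambda}\,b\,dx\,d\omega$, where
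$$\Lambda=\sum_jf(T_j)\zeta_j+\sum_j\sum_{i\in I_j}\big(q_i-f(T_j)\big)x_i+\sum_{i\in I_0}q_ix_i.$$
Both $\theta$ and $\Lambda$ are linear functions of $(\zeta,x')$ alone.

Let $c$ be the greedy vector of an order that refines the tiers. By (1),
$$\Lambda=\sum_tc_t\theta_t+\sum_i\big(q_i-c(S_i)\big)x_i.$$
Every coefficient $q_i-c(S_i)$ is nonnegative, and it is at least $1$ for noncritical $i\notin I_0$. Also $c_t\ge1$, and $|a_t|$ is bounded below on the support. Hence $|g(h)|e^{-\sum_tc_t\theta_t}\lesssim e^{-|\theta|_1}$.

If $i\in I_0$, there are $t\in S_i$ and $t'\notin S_i$ with $s(t)\le s(t')$. Since the sets of a path are nested, each set containing $t'$ also contains $t$. Thus $x_i\le\theta_t-\theta_{t'}\le|\theta|_1$. The formula for $\theta$ then gives $|\zeta|_1\lesssim|\theta|_1$. Altogether,
$$|g(h)|\,e^{-\Lambda}\,b\lesssim e^{-\epsilon(|\zeta|_1+|x'|_1)}.\tag{9}$$

**Complete paths.** The critical coordinates in $I_j$ have sum
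$$\gamma_j+\zeta_j-\sum_{i\in I_j\text{ noncritical}}x_i.$$
Write them as this sum times a point of the standard simplex. After division by $\gamma_j^{m_j-1}$, the Jacobian tends to $1$ and is at most $(1+|\zeta|_1)^{m_j-1}$. For fixed $(\zeta,x')$ and almost every point of the simplices, all critical $u_i$ tend to $0$.

Let $u^\circ$ be $u$ with the critical coordinates set to $0$. By (9) and dominated convergence,
$$\prod_j\frac{(m_j-1)!}{\gamma_j^{m_j-1}}\int g\,e^{-\Lambda}b\,dx\,d\omega\longrightarrow\int g\big((e^{-\theta_t}a_t(u^\circ,\omega))_t\big)\,e^{-\Lambda}\,b(u^\circ,\omega)\,d\zeta\,dx'\,d\omega.$$
On the right, $\zeta$ ranges over all of $\mathbb R^J$. Translating $\zeta_j$ shows that scaling $(h_t)_{t\in T_j}$ by $\alpha$ multiplies this integral by $\alpha^{-f(T_j)}$. Combining this with the inverse scaling of $T_{j-1}$ gives the stated homogeneity.

**Incomplete paths.** If $m_j=0$, then $|\zeta|_1+|x'|_1\ge\gamma_j$. Use the simplex coordinates in the blocks with $m_k\ge1$. By (9) and the comparison with a complete path, the contribution is $O(e^{-\epsilon\gamma_j/2}Z_s)=o(Z_s)$.

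Summing over the decomposition in Proposition 1(a) defines $\mu$. Finally, apply the limit above to the measure that Proposition 1(b) gives for the maximizing path. For $g=e^{-|h|^2}$ that limit is positive, so $\mu\ne0$. ∎

### 6.4 Proof of Theorem 1

It suffices to show that every subsequence has a further subsequence satisfying (4). We may therefore assume that Proposition 2 applies and that $w_t$, $n_te^{-2s(t)}$ and $\pi_t$ converge.

**The likelihood.** Put $p_t(y)=\mathbb E[z_t\mid y]$ and
$$\xi_t=w_te^{-s(t)}\sum_i\big(z_{t,i}-p_t(y_i)\big)y_i^\top,\qquad J_t=\lim w_tN_te^{-2s(t)}\,\mathrm{Cov}\big[(z_t-p_t(y))y^\top\big].$$
The posterior of $h$ is proportional to $e^{\xi\cdot h-U(h)}\nu_s(dh)$, where $U$ is the weighted sum of the first-order Taylor remainders of the log-partition functions. Let $\Omega$ be the event that each empirical input second moment is at least half its mean in the semidefinite order. Hoeffding's inequality gives $\Pr(\Omega^c)\lesssim e^{-\epsilon\min_tN_t}$. We use three facts.

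1. The vector $\xi$ has bounded moments of every order. It converges in law to a centered Gaussian vector with independent blocks of covariance $(\lim w_t)J_t$.
2. In probability, $U(h)\to\frac12\sum_th_t\cdot J_th_t$ uniformly on compact sets.
3. On $\Omega$, we have $U(h)\asymp|h|^2$ on the support of $\nu_s$.

In Model I the logits stay in a compact set, on which the second derivative of the log-partition function is bounded above and below. This gives fact 3. Taylor's theorem and the law of large numbers give fact 2. The central limit theorem and Rosenthal's inequality give fact 1.

In Model II the Hessian in the logits is $\mathrm{diag}(p)-pp^\top$, where $p$ lists the non-reference probabilities. It lies between $p_0\,\mathrm{diag}(p)$ and $\mathrm{diag}(p)$, where $p_0\asymp1$ is the reference probability. The entries of $p$ in group $t$ are of order $\pi_t$, which gives fact 3. After normalization, the block between groups $t\ne t'$ is $O(\sqrt{\pi_t\pi_{t'}})$. This tends to $0$ because the tiers are singletons, and fact 2 follows. The summands of $\xi_t$ are $O(n_t^{-1/2})$, so Lindeberg's theorem and Rosenthal's inequality give fact 1.

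**Posterior moments.** Choose $a>0$ with $\mu(|h|<a)>0$. On $\Omega$, the normalizing constant is $\gtrsim Z_se^{-a|\xi|}$. When $|h|$ exceeds a large multiple of $1+|\xi|$, the exponent is at most $-a|\xi|-\epsilon|h|^2$. Proposition 2 then gives
$$\langle|h|^k\rangle\lesssim(1+|\xi|)^k\quad\text{on }\Omega,\text{ for every }k.\tag{10}$$
Let $\langle\cdot\rangle_\xi$ denote the mean under the probability measure proportional to $\exp(\xi\cdot h-\frac12\sum_th_t\cdot J_th_t)\,\mu(dh)$. It satisfies the same bound.

By facts 2 and 3, replacing $U$ by its limit changes the normalized posterior integrals by $o(1)$ in probability. Proposition 2 applies to the resulting integrands, uniformly for bounded $\xi$ by equicontinuity. Hence $\langle h\rangle-\langle h\rangle_\xi\to0$ in probability.

**The predictive error.** Let $t\in G_j$ and $\delta=\hat P_t/Q_t-1$. Likelihood ratios are bounded above and below on the prior's support. Therefore
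$$D(Q_t\|\hat P_t)=\tfrac12\|\delta\|_{L^2(Q_t)}^2\big(1+O(\|\delta\|_\infty)\big),\qquad\delta=(z_t-p_t(y))\cdot\langle E_t\rangle y+\delta',\tag{11}$$
with $\|\delta\|_\infty\lesssim\langle|E|\rangle$. In Model I, $|\delta'|\lesssim\langle|E_t|^2\rangle$.

In Model II, the other groups change the softmax denominator by $O(\sum_{t'\ne t}\pi_{t'}|E_{t'}|)$. So $|\delta'|\lesssim\langle|E_t|^2+\sum_{t'\ne t}\pi_{t'}|E_{t'}|\rangle$, with an extra factor $\pi_t$ when $z_t=0$. Moreover, $z_t\neq0$ has probability $O(\pi_t)$.

In both models it follows that $\sqrt{N_t}\,\|\delta'\|_{L^2}=o(1)\langle1+|h|^2\rangle$. The divergence is bounded, so $\Omega^c$ is negligible by (A3). Using (10) for uniform integrability,
$$2N_t\mathcal R_t\to\mathbb E\big[\langle h_t\rangle_\xi\cdot J_t\langle h_t\rangle_\xi\big],\tag{12}$$
where $\xi$ now has its limiting Gaussian law.

**Evaluating the limit.** Apply the homogeneity in Proposition 2 to the limiting likelihood, and differentiate at $\alpha=1$. For every $\xi$,
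$$\sum_{t\in G_j}\big(\langle h_t\cdot J_th_t\rangle_\xi-\xi_t\cdot\langle h_t\rangle_\xi\big)=f(T_j)-f(T_{j-1}).$$
For $t\in G_j$, the block $\xi_t$ has covariance $J_t$. The derivative of $\langle h_t\rangle_\xi$ in $\xi_t$ is the posterior covariance of $h_t$. Gaussian integration by parts therefore gives
$$\mathbb E\big[\xi_t\cdot\langle h_t\rangle_\xi\big]=\mathbb E\big[\langle h_t\cdot J_th_t\rangle_\xi-\langle h_t\rangle_\xi\cdot J_t\langle h_t\rangle_\xi\big].$$
These two identities and (12) prove (4). ∎

### 6.5 Proof of Theorem 2

In $q(\{A\},r)$, the private tail layers have minimal cost $0$. Hence
$$2\lambda_A(C)=\min\{\Phi(r):r_C\ge\rho\}.$$
The constraint becomes stronger as $C$ grows. This proves the claims about $\lambda_A$.

With $\delta_l=r_{l-1}-r_l$, telescoping gives
$$\Phi(r)=\sum_{l=1}^{L-1}\Big(\frac{\delta_l^2}2+(d_l+\rho_A)\delta_l\Big)+\frac{r_{L-1}^2-d^2}2+d_Ar_{L-1}.$$
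Sums, infimal convolutions and restrictions to intervals preserve convexity of integer sequences. So $x\mapsto\min\{\Phi(r):r_C=x\}$ is convex. For $C>C_0$, all its minimizers lie below $\rho$, and its minimum over $x\ge\rho$ is attained at $\rho$.

Thus $q(\{A\},\cdot)$ has a minimizer with $r_C=\rho$. By (3), its coordinatewise minimum with a minimizer of $q(\{A,B\},\cdot)$ also minimizes the latter. So both minima are attained with $r_C=\rho$.

Once $r_C=\rho$ is fixed, the encoder and the two branches are minimized separately. The two encoder costs differ by the constant $(\rho-\rho_A)(d-\rho)$, and the head branch costs agree. Therefore
$$2\lambda_B(C)=(\rho-\rho_A)(d-\rho)+g(C),$$
where $g(C)$ is the least cost of the tail branch started from rank $\rho$ at layer $C$. Keeping rank $\rho$ for one more layer costs nothing, so $g(C)\le g(C+1)$. ∎

### 6.6 Proof of Theorem 3

(a) Set $r_t=\rho_t$ at the leaves, and put $x_v=m-r_v$ and $\delta_v=x_v-x_p\ge0$. Then
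$$q(\mathcal T,r)=\sum_{v\ne o}\delta_v(x_v+\rho_v)+m\sum_t\rho_t.$$
Use $2\delta_vx_v=\delta_v^2+x_v^2-x_p^2$ and $x_o=0$, and collect the terms at each node:
$$2q(\mathcal T,r)=\sum_t\big(2m^2-(m-\rho_t)^2\big)+\sum_{v\ne o}\delta_v^2-\sum_{v\text{ fork}}\big((k_v-1)x_v^2+2\kappa_vx_v\big).\tag{13}$$

Take a minimizer with the least $\sum_vr_v$, and suppose that a fork has $r_v>\rho_v$. Lower by one the rank of $v$ and of all its descendants with the same rank. The result is a profile. The term $\delta_v^2$ grows by $2\delta_v+1\le2x_v+1$, and no other $\delta^2$ grows. The subtracted sum grows by at least $2x_v+1$, since all $\kappa_v\ge0$. We obtain a smaller minimizer, a contradiction.

Hence $r_v=\rho_v$ at every fork. The segments can now be minimized separately, which gives (a).

(b) The encoder segment has $(\Delta_e,\ell_e)=(m-\rho,C)$, and branch $t$ has $(\rho-\rho_t,L-C)$. The rounding term of a segment is at most $\ell_e/4$. Differentiating the convex function $\Psi$ gives (5).

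(c) By the divisibility assumptions, $4(\lambda_A+\lambda_B)$ equals $K+\Psi(C^\star)$ at $C^\star$. At any other $C\ge1$ it is at least $K+\Psi(C)$. So $C^\star$ minimizes $\lambda_A+\lambda_B$.

Put $\bar C=L(m-\rho)/(m-\rho_A)\ge C^\star$. By (13) for the head alone, an optimal head profile has nearly equal drops. Arranging them in increasing order gives $r_C\ge m-C(m-\rho_A)/L$. Thus every admissible $C\le\bar C$ satisfies $C\le C_0$. It follows that $C^\star$ minimizes $\lambda_A$, and that it minimizes $\lambda_B$ over $1\le C\le C_0$.

Now let $C>C_0$, so that $\bar C<C<L$. Put $K'=K-2m^2+(m-\rho_A)^2$. Both minima are attained with $r_C=\rho$, as in Section 6.5, so $4\lambda_B(C)=K'+\psi(\rho-\rho_B,L-C)$. On the other hand,
$$\begin{aligned}4\lambda_B(C^\star)&=K'+\Psi(C^\star)-\psi(m-\rho_A,L)\\&\le K'+\Psi(\bar C)-\frac{(m-\rho_A)^2}{L}=K'+\frac{(\rho-\rho_B)^2}{L-\bar C}\le4\lambda_B(C).\end{aligned}$$
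This proves (c). ∎

### 6.7 Proof of Theorem 4

Parts (a) and (b) are cases of Theorem 1, and submodularity orders their limits. Under the width assumption of (c), the profile $r\equiv d$ gives $f(\{B\})\le d\,d_B$.

For (c), let $\ell_t$ be the unweighted log-likelihood as a function of $M_t$. Let $\hat M_t$ maximize it over a closed ball whose interior contains all values of $M_t$ on the prior's support. On $\Omega$, strong concavity gives
$$|\hat M_t-M_t^*|\lesssim|\nabla\ell_t(M_t^*)|/N_t.$$
Shrink $\Omega$ so that these distances are below a small fixed constant. By Hoeffding's inequality, we still have $\Pr(\Omega^c)\lesssim e^{-\epsilon N_B}$.

On $\Omega$, the maximizers are interior. The posterior is therefore proportional to the prior times $e^{-\hat U}$, where $\hat U\asymp\sum_tn_t|M_t-\hat M_t|^2$.

A small change of the last layers of the realization in (c) produces a network with $M_t=\hat M_t$ for both tasks. Put $n=\max(n_A,n_B)$, and let $k$ be the number of parameters. On the ball of radius $n^{-1/2}$ around that network, $\hat U\lesssim1$, and this ball has prior mass $\gtrsim n^{-k/2}$. The posterior probability of $\{\hat U>x\}$ is thus $O(n^{k/2}e^{-x})$. For every $j\ge1$, it follows that
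$$\big\langle(N_B|M_B-\hat M_B|^2)^j\big\rangle\lesssim\Big(\frac{\log n}{w_B}\Big)^j\to0.$$

Finally, $\hat M_B$ is the ordinary logistic regression estimator. So $\sqrt{N_B}(\hat M_B-M_B^*)$ is asymptotically normal with the inverse Fisher matrix as covariance, and it has bounded moments on $\Omega$. Substituting in (11) gives $2N_B\mathcal R_B\to d\,d_B$. ∎

## 7 Conclusion

For Bayesian branched linear networks under (A1)–(A3), one submodular function of the layer ranks determines the leading error of every task when the sample sizes are separated and the weights equal one. It locates the depth at which sharing harms the head, and for equal widths it gives the optimal shared depth in closed form up to rounding. Nonlinear networks and point estimators are not covered. We also leave open how the error is divided within a tier, and the error of a task whose own weight is a constant other than one.
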